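# Exact max-linear models for the tail pairwise dependence matrix with a nearly linear number of factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiriliouk and Zhou fit a max-linear model with $d$ factors to a $d\times d$ tail pairwise dependence matrix (TPDM). Their model matches the off-diagonal entries, but may overestimate the diagonal by an uncontrolled amount. An exact match requires order $d^2$ factors in the worst case. We show that if the joint tail dependence coefficient $\chi$ is positive, a TPDM of rank $r$ is matched exactly with $O(r\chi^{-2}\log^2 d)$ factors. The model can be computed in polynomial time from the empirical angular measure, and can be made to reproduce prescribed failure probabilities. The bound is optimal up to a constant in a range of the parameters, and the worst case over all ranks is determined up to a factor $\log^2 d$. For a class of max-stable fields that includes all continuous Brown–Resnick fields on compact domains, exactly $d$ factors suffice at any sufficiently large set of $d$ sites.

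*Keywords:* Completely positive rank, Failure probability, Multivariate regular variation, Spectral sparsification.

## 1 Introduction

Risk assessment often requires the probability that a random vector $X\in[0,\infty)^d$ enters a region with few or no observations. The components may be losses on $d$ assets or rainfall at $d$ stations. When $d$ is large, one would like a model that has few factors and yet reproduces the tail dependence of every pair.

The TPDM $\Sigma$ collects this pairwise information (Larsson and Resnick, 2012; Cooley and Thibaud, 2019). A max-linear model with $q$ factors and TPDM $\Sigma$ corresponds to a *completely positive decomposition* $\Sigma=AA^T$, where $A$ is a non-negative $d\times q$ matrix. The smallest such $q$ is the *cp-rank* of $\Sigma$.

The main result of Kiriliouk and Zhou (2022, Proposition 3.2) is an iterative construction with $q=d$ that matches the off-diagonal entries and may overestimate the diagonal. Their Proposition 3.4 shows that it is exact for triangular max-linear models. The diagonal determines the marginal scales, and no bound on its error is given.

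The general bounds for exact decompositions are quadratic. A completely positive matrix of rank $r\ge2$ has cp-rank at most $r(r+1)/2-1$ (Barioli and Berman, 2003). The largest cp-rank in dimension $d$ is asymptotic to $d^2/2$ (Bomze et al., 2015), and is at least $d(d-3)/2-1$ for $d\geq5$ (Lavi, 2026). So and Xu (2013) give entrywise conditions under which the cp-rank equals the rank. Groetzner and Dür (2020) search numerically for a rotation that makes a factor non-negative, and Ghita et al. (2026) compute approximate decompositions of very large TPDMs.

In this paper we remove the error on the diagonal. The number of factors is governed by the coefficient $\chi$ that measures how often all components are extreme together. We prove three results.

1. If $\chi>0$, an exact decomposition exists with $O(r\chi^{-2}\log^2d)$ columns (Theorem 3.3). For fixed $\chi$, this replaces the quadratic bound by a nearly linear one.
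2. For continuous Brown–Resnick and related fields, an exact $d\times d$ decomposition exists as soon as $d$ exceeds a constant depending only on the field (Theorem 3.7). No triangular structure is needed.
3. The dependence of the first bound on $r$, $\chi$ and $\log d$ cannot be improved (Theorem 3.9).

To our knowledge, no bounds of this kind were known. The upper bound starts from the spectral sparsification theorem of Batson et al. (2012), which by itself gives only an approximation. The new step absorbs the approximation error exactly into the retained factors.

Section 2 fixes notation, Section 3 presents the decompositions and the lower bound, and Section 4 treats estimated TPDMs. Section 5 discusses what remains open. All proofs are in the supplementary material that follows it.

## 2 The tail pairwise dependence matrix

### 2.1 Pairwise and joint tail dependence

Let $X$ be multivariate regularly varying with index $\alpha>0$, so that $n\,\mathbb P[n^{-1/\alpha}X\in\cdot\,]$ converges vaguely to an exponent measure $\nu_X$. Its angular measure $H$ on the non-negative unit sphere satisfies
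$$\nu_X(C)=\int\mu_\alpha\{s>0:sw\in C\}\,dH(w),\qquad \mu_\alpha((x,\infty))=x^{-\alpha}.$$
The TPDM $\Sigma$ has entries $\sigma_{jk}=\int w_j^{\alpha/2}w_k^{\alpha/2}\,dH(w)$, and we assume $\sigma_{jj}>0$. The *joint tail dependence coefficient* is
$$\chi=\int\min_j\frac{w_j^\alpha}{\sigma_{jj}}\,dH(w)=\nu_X\{x:x_j^\alpha>\sigma_{jj}\text{ for all }j\}\in[0,1].$$
Rescaling the components changes neither $\chi$, the rank $r$ of $\Sigma$, nor its cp-rank. Unless stated otherwise, we therefore take $\sigma_{jj}=1$.

We write $\preceq$ for the positive semi-definite order. For $R\succeq0$, let
$$\omega(R)=\mathbb E\|\xi\|_\infty^2,\qquad \xi\sim N(0,R),$$
and put $\omega=\omega(\Sigma)$. The function $\omega(\cdot)$ is homogeneous of degree one and, by Jensen's inequality, monotone for $\preceq$. Integrating the bound $\mathbb P[\|\xi\|_\infty^2>t]\le 2de^{-t/2}$ gives
$$1\le\omega\le2+2\log(2d).\tag{1}$$

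### 2.2 Max-linear models and failure regions

Let $A$ be a non-negative matrix with columns $a_1,\dots,a_q$, and let $Z_1,\dots,Z_q$ be independent standard Fréchet$(\alpha)$ variables. The max-linear vector with components $Y_j=\max_l a_{jl}^{2/\alpha}Z_l$ has TPDM $AA^T$.

A *failure region* is an increasing Borel set $C\subset[0,\infty)^d$ that is bounded away from the origin. Its probability is approximated by its exponent measure. With powers taken entrywise, put $\varphi_C(a)=\mu_\alpha\{s>0:sa^{2/\alpha}\in C\}$. This function is non-decreasing, satisfies $\varphi_C(ta)=t^2\varphi_C(a)$, and
$$\nu_X(C)=\int\varphi_C(w^{\alpha/2})\,dH(w),\qquad \nu_Y(C)=\nu_A(C):=\sum_l\varphi_C(a_l).$$

Some assumption is needed to obtain few factors, even if the diagonal may be overestimated.

**Example 2.1.** Consider the unstandardized matrix $\Sigma_0=\sum_{j\le3<k\le6}(e_j+e_k)(e_j+e_k)^T$, a bipartite example of the type studied by Drew et al. (1994). Suppose $A\geq0$ and $AA^T$ matches its off-diagonal entries. Each column of $A$ has at most one positive entry in each half, so nine columns are needed. The construction of Kiriliouk and Zhou does not apply here, since their ratios $D_i$ are infinite. For the positive matrices $\Sigma_0+t\mathbf 1\mathbf 1^T$, the diagonal error of any six-column matching tends to infinity as $t\downarrow0$. Otherwise, a subsequence would converge to a six-column matching of $\Sigma_0$.

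## 3 Decomposing the matrix exactly

For a vector $b$, let $m(b)=\min_jb_j$. For a non-negative matrix $B$ with columns $b_l$ and a real matrix $G$ with columns $g_s$, define
$$M(B)=\Big(\sum_lm(b_l)^2\Big)^{1/2},\qquad N(G)=\Big(\sum_s\|g_s\|_\infty^2\Big)^{1/2}.$$
Note that $N$ is a norm.

### 3.1 The algorithm

The first lemma factorizes a residual matrix without regard to signs. The second absorbs such a factor into a non-negative one.

**Lemma 3.1.** *Let $R=G_0G_0^T$, where $G_0$ has $q$ columns, and let $O$ be a uniformly distributed orthogonal $q\times q$ matrix. Then $\mathbb E\,N(G_0O)^2=\omega(R)$.*

**Lemma 3.2.** *Let $B\ge0$ have $k$ columns and let $G$ have $q$ columns. Suppose $N(G)\le\eta M(B)$ with $0<\eta\le1$. One can construct $A\ge0$ with at most $2(k+q)$ columns such that $AA^T=BB^T+GG^T$ and, for every failure region $C$,*
$$(1-\eta)^2\nu_B(C)\le\nu_A(C)\le(1+\eta)^2\nu_B(C).$$

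We use the theorem of Batson et al. (2012, Theorem 3.1) in the following form. Suppose that finitely many vectors $v_l$ span a space of dimension at most $p$. Let $V=\sum_lv_lv_l^T$ and $0<\delta<1$. In polynomial time, one can find weights $s_l\ge0$, at most $\lceil p/\delta^2\rceil$ of them non-zero, such that
$$(1-4\delta)V\preceq\Big(\frac{1-\delta}{1+\delta}\Big)^2V\preceq\sum_ls_lv_lv_l^T\preceq V.\tag{2}$$

Fix $\eta\in(0,1]$ and failure regions $C_1,\dots,C_K$, where $K=0$ is allowed. The input is a finite family of non-negative vectors $c_l$ with
$$\sum_lc_lc_l^T=\Sigma,\qquad\sum_lm(c_l)^2=\chi,\qquad\sum_l\varphi_{C_i}(c_l)=\nu_X(C_i),\quad i\le K.\tag{3}$$
If $H=\sum_lh_l\delta_{w_l}$ is discrete, as the empirical angular measure is, take $c_l=h_l^{1/2}w_l^{\alpha/2}$. The algorithm has three steps.

- Apply (2), with $\delta=\eta^2\chi/(12\omega)$, to the vectors
$$v_l=\big(c_l,\;m(c_l),\;\varphi_{C_1}(c_l)^{1/2},\dots,\varphi_{C_K}(c_l)^{1/2}\big).$$
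Let $B$ have the columns $s_l^{1/2}c_l$ for which $s_l>0$.
- Write $\Sigma-BB^T=G_0G_0^T$, where $G_0$ has $r$ columns. Draw uniform orthogonal matrices $O$ until $G=G_0O$ satisfies $N(G)\le\eta M(B)$.
- Apply Lemma 3.2 to $B$ and $G$.

**Theorem 3.3.** *Suppose that $\chi>0$. There is a non-negative matrix $A$ with $AA^T=\Sigma$ and at most*
$$600\,\frac{(r+K)\,\omega^2}{\eta^4\chi^2}$$
*columns, whose max-linear vector $Y$ satisfies*
$$(1-\eta)^3\nu_X(C_i)\le\nu_Y(C_i)\le(1+\eta)^2\nu_X(C_i),\qquad i=1,\dots,K.$$
*In particular, the cp-rank of $\Sigma$ is at most $600\,r\omega^2/\chi^2\le2400\,r\{1+\log(2d)\}^2/\chi^2$.*

*Given the vectors $v_l$, the algorithm finds $A$ in expected polynomial time in real arithmetic. Throughout, $\omega$ may be replaced by its upper bound in (1).*

**Remark 3.4.** If $\chi=0$, write $H=\sum_IH_I$, where $H_I$ is the restriction of $H$ to angles with support $I$. Each non-zero $H_I$ has a positive joint coefficient $\chi_I$ on the coordinates in $I$. Hence *every* TPDM has cp-rank at most $600\sum_Ir_I\omega_I^2/\chi_I^2$, with $r_I$ and $\omega_I$ computed from $H_I$. For a triangular max-linear model with positive diagonal, there are $d$ terms and each has $r_I=\omega_I=\chi_I=1$.

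### 3.2 Exact decompositions with $d$ factors

If a few factors carry most of the dependence, the number of columns can be brought down to the rank. The last step is a plane rotation. Rotations are used for a related purpose by Dickinson (2010), to make a non-negative factor positive.

**Lemma 3.5.** *Let $A=B+E$ have rows of Euclidean norm one, where $B\ge0$. If $M(B)\ge\mu$ and $N(E)\le\mu^2/8$ for some $\mu\in(0,1]$, then $AO$ is entrywise positive for some orthogonal $O$.*

**Proposition 3.6.** *Let $\Sigma=BB^T+R$, where $B\ge0$ has $k$ columns, $M(B)>0$, $R\succeq0$ and $\omega(R)\le M(B)^4/256$. For every $q\ge\max(r,9k^2)$, there is an entrywise positive $d\times q$ matrix $A$ with $AA^T=\Sigma$.*

Now let $T$ be a compact metric space. Let $U$ be a non-negative random continuous function on $T$ with $\mathbb E\,U(t)^2=1$ and $\mathbb E\sup_TU^2<\infty$. Consider the max-stable field $X(t)=\max_i\zeta_iU_i(t)^{2/\alpha}$, where the $\zeta_i$ form a Poisson process with intensity $\mu_\alpha$ and the $U_i$ are independent copies of $U$. Its TPDM at sites $t_1,\dots,t_d$ has entries $\mathbb E[U(t_j)U(t_k)]$.

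**Theorem 3.7.** *Suppose that $\chi_T:=\mathbb E\inf_TU^2>0$, and that the centered Gaussian process with covariance $\mathbb E[U(s)U(t)]$ has a continuous version. There is an integer $d_0$, depending only on the law of $U$, with the following property. For every $d\geq d_0$ and all sites $t_1,\dots,t_d$, the TPDM equals $AA^T$ for an entrywise positive $d\times d$ matrix $A$. If its rank $r$ is at least $d_0$, then its cp-rank equals $r$.*

**Example 3.8** (Brown–Resnick fields). Let $V$ be any continuous centered Gaussian process on $T$, and let $U(t)=\exp\{V(t)/2-\operatorname{Var}V(t)/4\}$. Then $\inf_TU>0$, and $\mathbb E\sup_TU^2<\infty$ by Fernique's theorem. With $\gamma=\operatorname{Var}\{V(s)-V(t)\}$, we have
$$\mathbb E\{U(s)-U(t)\}^2=2-2e^{-\gamma/8}\le\gamma/4.$$
A centered Gaussian process whose increment variances are dominated by those of a continuous one has a continuous version (Marcus and Shepp, 1972). Thus Theorem 3.7 applies.

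### 3.3 Optimality of the number of factors

**Theorem 3.9.** *There is an absolute constant $c>0$ such that the following hold whenever $0<\chi_0\le c$.*

1. *For every $d$, there is a $d$-dimensional max-linear vector with $\chi\ge\chi_0$ whose TPDM has cp-rank at least $c\min(d/\chi_0^2,\,d^2)$.*
2. *If $r\ge2$, $d\ge r^2$ and $\chi_0\ge r^{-1/4}\log d$, there is a $d$-dimensional max-linear vector with $\chi\ge\chi_0$ whose TPDM has rank at most $r$ and cp-rank at least $c\,r\log^2 d/\chi_0^2$.*

In the range of Statement 2, Theorems 3.3 and 3.9 show that the largest cp-rank has exact order $r\log^2d/\chi_0^2$. Without a restriction on the rank, its order is $\min(d/\chi_0^2,d^2)$ up to a factor $\log^2d$. In particular, no method gives exact decompositions with $d$ factors for all vectors with $\chi$ bounded below by a small constant.

As in Bomze et al. (2015), the proof uses a quadratic form that restricts the columns of every decomposition. Here the restriction holds only approximately, so a quantitative rigidity argument is also needed.

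## 4 Statistical estimation

Let $X_1,\dots,X_n$ be independent copies of $X$, with $\alpha$ known. Choose thresholds $u\to\infty$ such that $n\,\mathbb P[\|X\|>u]\to\infty$, and put
$$\widetilde H=\frac{u^\alpha}{n}\sum_{i:\|X_i\|>u}\delta_{X_i/\|X_i\|}.$$
The TPDM $\widetilde\Sigma$ of $\widetilde H$ is the estimator in Theorem 4.1 of Kiriliouk and Zhou (2022).

**Corollary 4.1.** *Fix $d$ and suppose $\chi>0$. With probability tending to one, the algorithm applied to $\widetilde H$, with $K=0$ and $\eta=1$, returns $\widehat A\ge0$ with $\widehat A\widehat A^T=\widetilde\Sigma$ and at most $2500\,d\{1+\log(2d)\}^2/\chi^2$ columns. If $\Sigma$ is as in Theorem 3.7 and is non-singular, then with probability tending to one $\widetilde\Sigma$ also has a positive $d\times d$ factor.*

The central limit theorem of Kiriliouk and Zhou therefore holds, under its own conditions, for the whole TPDM of the fitted model, including the diagonal.

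## 5 Discussion

Joint tail dependence makes an exact fit possible with a nearly linear number of factors, and spatial continuity brings this number down to $d$. Unlike the algorithm of Kiriliouk and Zhou, ours takes a discrete angular measure as input rather than the TPDM alone. Such a measure is available whenever the TPDM is estimated from data.

The results concern orders of magnitude. The constant in Theorem 3.3 is too large to help when $d$ is a few dozen, and $d_0$ in Theorem 3.7 is not explicit. We do not know whether the factor $\log^2d$ is needed when $r$ is comparable to $d$.

## Supplementary material: proofs

### S.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** Each column of $G_0O$ is distributed as $G_0\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb R^q$. A standard Gaussian vector is the product of $\theta$ and an independent radius with second moment $q$. Hence $\omega(R)=q\,\mathbb E\|G_0\theta\|_\infty^2=\mathbb E\,N(G_0O)^2$. ∎

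**Proof of Lemma 3.2.** We may assume $G\ne0$ and discard its zero columns. Columns of $B$ with $m(b_l)=0$ are copied into $A$ unchanged. Write $M=M(B)$ and $N=N(G)$.

Partition $[0,1]$ into consecutive intervals $I_l$ of lengths $m(b_l)^2/M^2$, and also into consecutive intervals $J_s$ of lengths $\|g_s\|_\infty^2/N^2$. Let $\lambda_{ls}$ be the length of $I_l\cap J_s$. The number of pairs with $\lambda_{ls}>0$ is at most the total number of intervals. For each such pair, add to $A$ the two columns
$$\sqrt{\lambda_{ls}/2}\,\Big(\frac{Mb_l}{m(b_l)}\pm\frac{Ng_s}{\|g_s\|_\infty}\Big).$$
Their outer products sum to
$$\lambda_{ls}\Big(\frac{M^2b_lb_l^T}{m(b_l)^2}+\frac{N^2g_sg_s^T}{\|g_s\|_\infty^2}\Big).$$
Summing over $l$ and $s$ gives $AA^T=BB^T+GG^T$.

The entries of $Mb_l/m(b_l)$ are at least $M$, and those of $Ng_s/\|g_s\|_\infty$ are at most $\eta M$ in absolute value. Each new column therefore lies entrywise between $1-\eta$ and $1+\eta$ times $\sqrt{\lambda_{ls}/2}\,Mb_l/m(b_l)$. This proves $A\ge0$. The bounds on $\nu_A(C)$ follow from the monotonicity and homogeneity of $\varphi_C$, since $\sum_s\lambda_{ls}M^2/m(b_l)^2=1$. ∎

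**Proof of Theorem 3.3.** The integrals of finitely many integrable functions against a finite measure can be reproduced by a finitely supported non-negative measure (Richter, 1957). The functions in (3) are homogeneous of degree two, so a family satisfying (3) exists.

The $c_l$ lie in the range of $\Sigma$. Hence the $v_l$ span a space of dimension at most $r+K+1$, and $B$ has $k\le\lceil(r+K+1)/\delta^2\rceil$ columns. Put $R=\Sigma-BB^T$. The principal submatrices in (2) give
$$0\preceq R\preceq4\delta\Sigma,\qquad M(B)^2\ge(1-4\delta)\chi,\qquad(1-4\delta)\nu_X(C_i)\le\nu_B(C_i)\le\nu_X(C_i).$$
Thus $R$ has rank at most $r$. Since $4\delta\le\eta/3\le1/3$,
$$2\omega(R)\le8\delta\omega=\tfrac23\eta^2\chi\le\eta^2M(B)^2.$$
By Lemma 3.1 and Markov's inequality, each draw in the second step succeeds with probability at least $1/2$.

Lemma 3.2 now gives $AA^T=\Sigma$ and the bounds on $\nu_Y(C_i)$, using $1-4\delta\geq1-\eta$. The number of columns is at most
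$$2(k+r)\le\frac{288(r+K+1)\omega^2}{\eta^4\chi^2}+2+2r\le\frac{600(r+K)\omega^2}{\eta^4\chi^2}.$$
If the input family is already no larger than this bound, it can be returned unchanged. Otherwise $1/\delta^2$ is at most the size of the input, and every step takes polynomial time. The argument used only that $\omega\geq\omega(\Sigma)$, so any upper bound may replace it. ∎

### S.2 Proofs for Section 3.2

**Proof of Lemma 3.5.** Let $\lambda_l=\min_ja_{jl}$, and let $\lambda_+,\lambda_-$ be the positive and negative parts of the vector $\lambda$. The difference between $\lambda_l$ and $m(b_l)$ is at most the sup-norm of the $l$-th column of $E$. Therefore
$$\beta:=\|\lambda_+\|_2\ge\mu-\mu^2/8\geq7\mu/8,\qquad\gamma:=\|\lambda_-\|_2\le\mu^2/8<\beta^2/4.$$
If all $\lambda_l$ are positive, take $O=I$. Otherwise, replace each zero $\lambda_l$ by a negative number so small in magnitude that $\gamma<\beta^2/4$ still holds. Then $u=\lambda_+/\beta$ and $v=\lambda_-/\gamma$ are non-negative unit vectors with complementary supports. Every row $a$ of $A$ satisfies $a\ge\beta u-\gamma v$ entrywise.

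Put $x=\langle a,u\rangle$ and $y=\langle a,v\rangle$, so that $\beta\le x\le1$ and $|y|\le1$. Rotate the plane spanned by $u$ and $v$ through the acute angle $\vartheta$ with $\sin\vartheta=\beta/2$. The row becomes
$$a'=a+\{(\cos\vartheta-1)x-y\sin\vartheta\}u+\{x\sin\vartheta+(\cos\vartheta-1)y\}v.$$
Since $1-\cos\vartheta\le\beta^2/4$, we obtain
$$a'\ge(\beta-\beta^2/4-\beta/2)\,u+(-\gamma+\beta^2/2-\beta^2/4)\,v.$$
Both coefficients are positive, and the rotation does not depend on the row. ∎

**Proof of Proposition 3.6.** Put $\mu=M(B)$, which is at most one because $\Sigma$ has unit diagonal. Since $0\preceq R\preceq\Sigma$, the rank of $R$ is at most $q$. Lemma 3.1 gives a $d\times q$ matrix $G$ with $GG^T=R$ and $N(G)\le\mu^2/16$. The factor $[B,G]$ has $k$ columns too many, and we remove them one at a time.

Suppose that $0\le i<k$, and that $A_i=[B,0]+E_i$ has $q+k-i$ columns and satisfies $A_iA_i^T=\Sigma$. Initially $E_0=[0,G]$. The last $q-i\ge8k^2$ columns of $A_i$ are columns of $E_i$. One of them, say $a_l$, therefore satisfies
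$$\|a_l\|_\infty\le N(E_i)/(\sqrt8\,k).$$
As $A_i$ has more than $r$ columns, there is a unit vector $z$ with $A_iz=0$. Choose its sign so that $z_l\le0$. Then $h=e_l-z$ has $\|h\|_2^2\ge2$, and the reflection $O=I-2hh^T/\|h\|_2^2$ maps $e_l$ to $z$. The $l$-th column of $A_iO$ vanishes, and
$$N(A_iO-A_i)=N\Big(\frac{2a_lh^T}{\|h\|_2^2}\Big)=\frac{2\|a_l\|_\infty}{\|h\|_2}\le\frac{N(E_i)}{2k}.$$
Deleting that column gives $A_{i+1}$, with $N(E_{i+1})\le\{1+1/(2k)\}N(E_i)$.

After $k$ steps there are $q$ columns, and $N(E_k)\le e^{1/2}\mu^2/16\le\mu^2/8$. Lemma 3.5 completes the proof. ∎

**Proof of Theorem 3.7.** Since $C(T)$ is separable, $\sigma(U)$ is generated by an increasing sequence of finite $\sigma$-fields $\mathcal F_n$. By martingale convergence in Banach spaces, $U_n=\mathbb E[U\mid\mathcal F_n]$ converges to $U$ in mean square in $C(T)$. In particular, $\mathbb E\inf_TU_n^2\to\chi_T$.

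Let $\mathcal W$ be an isonormal Gaussian process on $L^2(\sigma(U))$, and let $\xi$ be a continuous version of $t\mapsto\mathcal W(U(t))$. Fernique's theorem gives $\mathbb E\sup_T\xi^2<\infty$. Since $U(t)-U_n(t)$ is orthogonal to $L^2(\mathcal F_n)$, the continuous process $\xi_n(t)=\mathcal W(U_n(t))$ is the conditional expectation of $\xi$ given $\{\mathcal W(1_F):F\in\mathcal F_n\}$. Thus $\xi_n$ converges in mean square in $C(T)$. The limit is $\xi$, because $\xi_n(t)\to\xi(t)$ in $L^2$ for each $t$.

Fix $n$ such that
$$\mathbb E\inf_TU_n^2\ge\chi_T/2,\qquad\mathbb E\sup_T(\xi-\xi_n)^2\le\chi_T^2/1024.$$
Let $F_1,\dots,F_k$ be the atoms of $\mathcal F_n$ with positive probability, and put $d_0=9k^2$. For arbitrary sites, define
$$b_{jl}=\mathbb P[F_l]^{1/2}\,\mathbb E[U(t_j)\mid F_l]\ge0.$$
Then $M(B)^2\ge\chi_T/2$, and $R=\Sigma-BB^T$ is the covariance matrix of $\xi-\xi_n$ at the sites. Hence $\omega(R)\le\chi_T^2/1024\le M(B)^4/256$. Apply Proposition 3.6 with $q=d$, and with $q=r$ when $r\geq d_0$. The cp-rank is never smaller than the rank. ∎

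### S.3 Proof of Theorem 3.9

Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_*$ is the nuclear norm. For $\tau\ge1$, define
$$\|z\|_{(\tau)}=\min\{\|z^1\|_1+\sqrt\tau\,\|z^2\|_2:z=z^1+z^2\}\ge\|z\|_2.$$
For $y\in\mathbb R^n$, we write $y=p+z$, where $p$ keeps one entry of largest absolute value and is zero elsewhere.

**Lemma S.1.** *There is a set $\mathcal S\subset\{-1,1\}^n$ with $|\mathcal S|\le ne^{C\tau}$ and the following property. If $\langle s,y\rangle\le t$ for all $s\in\mathcal S$, then $\rho=t-\|y\|_\infty$ satisfies*
$$\|y\|_2\le t,\qquad\|z\|_{(\tau)}\le C\rho,\qquad t\rho\le37(t^2-\|y\|_2^2).$$

**Proof.** Let $s$ be uniform on $\{-1,1\}^n$. Montgomery-Smith (1990) proved that $\mathbb P[\langle s,z\rangle\ge c\|z\|_{(\tau)}]\ge e^{-C\tau}$ for all $z$ and all $\tau\geq1$. Since $\langle s,p\rangle$ is independent of $\langle s,z\rangle$,
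$$\mathbb P\big[\langle s,y\rangle\ge\|y\|_\infty+c\|z\|_{(\tau)}\big]\ge\tfrac12e^{-C\tau}.\tag{4}$$

Next, $D=\langle s,y\rangle^2-\|y\|_2^2$ has mean zero, and
$$\mathbb ED^2=2\sum_iy_i^2(\|y\|_2^2-y_i^2)\ge\|z\|_2^4.$$
Bonami's inequality for polynomials of degree two gives $\mathbb ED^4\le81(\mathbb ED^2)^2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\mathbb ED_+=\tfrac12\mathbb E|D|\ge(\mathbb ED^2)^{1/2}/18$. The Paley–Zygmund inequality applied to $D_+$, together with the symmetry of $s$, yields
$$\mathbb P\big[\langle s,y\rangle\ge(\|y\|_2^2+\|z\|_2^2/36)^{1/2}\big]\ge1/2592.\tag{5}$$

Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), for $0<\varepsilon\le 1/2$ some set of at most $C(n/\varepsilon)\log(2/\varepsilon)$ sign vectors meets every closed half-space of probability at least $\varepsilon$. Take $\varepsilon=e^{-C\tau}$ with $C$ large, and call this set $\mathcal S$.

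For every $y$, the set $\mathcal S$ meets the half-spaces in (4) and (5). Hence $\rho\ge c\|z\|_{(\tau)}$ and $t^2\ge\|y\|_2^2+\|z\|_2^2/36$, with $t\geq0$. Finally,
$$t\rho\le t^2-\|y\|_\infty^2=t^2-\|y\|_2^2+\|z\|_2^2\le37(t^2-\|y\|_2^2).\qquad∎$$

The next lemma uses the Rademacher complexity of nuclear-norm balls, as in Srebro and Shraibman (2005).

**Lemma S.2.** *For every $h\geq1$, there is an $h\times h$ sign matrix $\epsilon$ such that every real $h\times h$ matrix $L$ satisfies*
$$\sum_{i,j}\min(|L_{ij}-2-\epsilon_{ij}|,2)+C\sqrt h\,\|L\|_*\ge h^2/2.$$

**Proof.** A uniformly random sign matrix has expected operator norm at most $C\sqrt h$. Let $\mathcal L=\{L:C\sqrt h\,\|L\|_*\le h^2/2\}$, with the same $C$. The claim is immediate outside $\mathcal L$.

Let $\psi(x)$ be the projection of $x-2$ onto $[-1,1]$, which is 1-Lipschitz. The contraction principle (Ledoux and Talagrand, 1991, Section 4.2) gives
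$$\mathbb E\sup_{L\in\mathcal L}\sum_{i,j}\epsilon_{ij}\psi(L_{ij})\le\mathbb E\sup_{L\in\mathcal L}\sum_{i,j}\epsilon_{ij}L_{ij}\le h^2/2.$$
Fix $\epsilon$ for which the first supremum is at most $h^2/2$. The claim for $L\in\mathcal L$ follows from
$$\min(|L_{ij}-2-\epsilon_{ij}|,2)\ge|\psi(L_{ij})-\epsilon_{ij}|=1-\epsilon_{ij}\psi(L_{ij}).\qquad∎$$

**Proof of Theorem 3.9.** Put $\theta=13\chi_0$, which we may assume small. The parameters $n$, $h$ and $\tau$ are chosen in Steps 3 and 4, with $h$ dividing $n$.

*Step 1: the model.* Partition $\{1,\dots,n\}$ into blocks of size $h$, and write $i\sim j$ if $i$ and $j$ share a block. Define $\epsilon_{ij}$ for $i\sim j$ by placing the matrix of Lemma S.2 on each block. In $\mathbb R^{1+2n}$, let $v_0=(1,0,0)$ and $v_{ij}=(1,e_i,e_j)$, and put
$$V=\theta v_0v_0^T+\frac1{nh}\sum_{i\sim j}(2+\epsilon_{ij})v_{ij}v_{ij}^T.$$

For Statement 1, let $\mathcal A=-\mathcal S$. For Statement 2, also include in $\mathcal A$ the vectors $\sqrt n\,e_i$ and the vectors $-1_{I\cup I'}$ for all blocks $I,I'$, possibly equal. Every $a\in\mathcal A$ has entries at least $-1$ and satisfies $\|a\|_2^2\le n$.

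Let $\Lambda$ have rows $(1,a,0)$ and $(1,0,a)$ for $a\in\mathcal A$. We will ensure $2|\mathcal A|\le d$, and we repeat rows until there are exactly $d$. The matrix $\Lambda$ is injective: if $\Lambda(t,y,y')=0$, Lemma S.1 applied to $\pm(t,y)$ and $\pm(t,y')$ shows that $t$, $y$ and $y'$ vanish.

We have $\Lambda v_0=\mathbf 1$ and $\Lambda v_{ij}\ge0$. Thus $\Sigma=\Lambda V\Lambda^T$ is the unstandardized TPDM of a max-linear vector, and its rank is at most $2n+1$. Its diagonal entries lie between $\theta$ and
$$\theta+\max_{a\in\mathcal A}\frac3n\sum_i(1+a_i)^2\le13.$$
The column $\sqrt\theta\,\mathbf 1$ therefore ensures $\chi\ge\theta/13=\chi_0$.

*Step 2: an arbitrary decomposition.* Suppose that $\Sigma=AA^T$, where $A\ge0$ has $q$ columns. They lie in the range of $\Sigma$, so they have the form $\Lambda x_l$ with $x_l=(t_l,y_l,y_l')$. Injectivity gives $V=\sum_lx_lx_l^T$. Reading off the diagonal of $V$, we get
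$$\sum_lt_l^2\le4,\qquad\sum_l(t_l^2-\|y_l\|_2^2)=\sum_l(t_l^2-\|y_l'\|_2^2)=\theta.$$
Since $\Lambda x_l\ge0$, Lemma S.1 applies to $(t_l,y_l)$ and $(t_l,y_l')$. In its notation,
$$\sum_lt_l(\rho_l+\rho_l')\le74\,\theta.\tag{6}$$

The matrix $W=\sum_ly_ly_l'^T$ has entries $(2+\epsilon_{ij})/(nh)$ for $i\sim j$. The matrix $S=\sum_lp_lp_l'^T$ has at most $q$ non-zero entries. Consider any splitting $W=S+P+Q$, and put $|P|=\sum_{i\sim j}|P_{ij}|$.

Apply Lemma S.2 to $L=nh\,Q_{II}$ on each block $I$. Each truncated term is at most $2\cdot1\{S_{ij}\ne0\}+nh|P_{ij}|$. Sum over the $n/h$ blocks and use $\sum_I\|Q_{II}\|_*\le\|Q\|_*$ to obtain
$$nh/2\le2q+nh\,\big(|P|+C\sqrt h\,\|Q\|_*\big).$$
Consequently,
$$q\ge nh/8\quad\text{whenever}\quad|P|+C\sqrt h\,\|Q\|_*\le1/4.\tag{7}$$

*Step 3: Statement 1.* For bounded $d$, a completely dependent vector suffices after decreasing $c$. Otherwise take $\tau=1$, $P=0$ and $Q=\sum_l(z_ly_l'^T+p_lz_l'^T)$. By Lemma S.1 and (6),
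$$\|Q\|_*\le\sum_lt_l(\|z_l\|_2+\|z_l'\|_2)\le C\theta.$$
For a small absolute constant $c_1$, let $n_0=\lfloor c_1d\rfloor$ and $h=\min(n_0,\lfloor c_1/\theta^2\rfloor)$. Then $h\geq1$ when $\chi_0$ is small. Let $n\geq n_0/2$ be the largest multiple of $h$ not exceeding $n_0$. We have $2|\mathcal A|\le d$, and the condition in (7) holds. Hence $q\ge c\min(d^2,d/\chi_0^2)$.

*Step 4: Statement 2.* The assumptions give $r^{1/4}\ge(\log4)/\chi_0$, so $r$ and $d$ are as large as we wish when $\chi_0$ is small. Take $\tau=c_2\log d\geq1$, with $c_2\le1$ so small that $|\mathcal S|\le nd^{1/4}$. For a small absolute constant $c_1$, let
$$h=\lfloor c_1\tau^2/\theta^2\rfloor,\qquad\text{so that}\qquad1\le h\le c_1\sqrt r.$$
Let $n$ be the largest multiple of $h$ not exceeding $(r-1)/2$. Then $r/8\le n\le\sqrt d/2$, the rank of $\Sigma$ is at most $r$, and
$$2|\mathcal A|\le2(nd^{1/4}+n+n^2)\le d.$$
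Put $\kappa=4h/\sqrt n$, so that $\kappa\le12c_1$.

Fix a column and drop the index $l$. For a vector $x$, let $b(x)=\max_I\|x_I\|_1$, the maximum being over blocks. For any vectors $x,x'$, both $|xx'^T|$ and $|x'x^T|$ are at most $\|x\|_1b(x')$.

Given a block $I$, let $J=I\cup I'$, where $I'$ contains the coordinate retained by $p$. The additional rows of $\Lambda$ give $\sum_{i\in J}y_i\le t$ and $y_i\ge-t/\sqrt n$. Since $|J|\le2h$, it follows that $\|y_J\|_1\le t+\kappa t$. Subtracting $\|y\|_\infty$ yields
$$b(z)\le\rho+\kappa t.$$
By Lemma S.1, we can write $z=z^1+z^2$ with $\|z^1\|_1+\sqrt\tau\,\|z^2\|_2\le C\rho$. Then $b(z^2)\le C\rho+\kappa t$. The same statements hold for $z'$, and $\rho,\rho'\le t$.

Now decompose
$$yy'^T=pp'^T+\big\{(p+z^1)z'^T+zp'^T+z^2(z'^1)^T\big\}+z^2(z'^2)^T.$$
Let $P$ be the sum over columns of the terms in braces, and let $Q$ be the sum of the last terms. The vectors $p+z^1$, $p'$ and $z'^1$ have $\ell_1$-norm at most $Ct$. Hence (6) gives
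$$|P|\le C\sum_lt_l(\rho_l+\rho_l'+\kappa t_l)\le C(\theta+\kappa),\qquad\|Q\|_*\le\frac C\tau\sum_l\rho_l\rho_l'\le\frac{C\theta}\tau.$$
Therefore $|P|+C\sqrt h\,\|Q\|_*\le C(\theta+c_1+\sqrt{c_1})$. This is at most $1/4$ if we first choose $c_1$ small and then require $\chi_0$ to be small. By (7), $q\ge nh/8\ge c\,r\log^2d/\chi_0^2$. ∎

### S.4 Proof of Corollary 4.1

Let $f$ be continuous on the sphere. Regular variation gives $\mathbb E\int f\,d\widetilde H\to\int f\,dH$. Since $u^\alpha\mathbb P[\|X\|>u]$ is bounded,
$$\operatorname{Var}\int f\,d\widetilde H\le\frac{\|f\|_\infty^2\,u^{2\alpha}\,\mathbb P[\|X\|>u]}{n}=O\Big(\frac1{n\,\mathbb P[\|X\|>u]}\Big)\to0.$$
Taking $f(w)=(w_jw_k)^{\alpha/2}$ and $f(w)=\min_jw_j^\alpha$ shows that $\widetilde\Sigma\to\Sigma$ and that the joint coefficient of $\widetilde H$ tends to $\chi$, both in probability. The first claim follows from Theorem 3.3, applied after standardizing $\widetilde H$.

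For the second claim, let $A$ be the positive square factor from Theorem 3.7. The matrix $\widetilde\Sigma^{1/2}\Sigma^{-1/2}A$ is a factor of $\widetilde\Sigma$ and converges in probability to $A$. It is thus positive with probability tending to one. ∎
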